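# Instance-Optimal Cold-Start Learning in Two-Sided Bandits of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-sided bandit, the arms are the entries of an unknown low-rank matrix. Bayati, Cao and Chen filter these arms by uniform exploration. They obtain regret $\tilde O(\min\{d^{1/3}T^{2/3},dT^{2/(\zeta+4)}\})$ on a $d\times d$ matrix whose near-optimal set shrinks at rate $\zeta$. We identify the quantity that governs the problem at every rank: the sum $H$ of the inverse gaps of the rows and columns. For fixed rank and signal strength, a polynomial-time algorithm has regret $O(H\log(dT))$ at every horizon, and $\Omega(H\log T)$ is unavoidable on each nonnegative matrix with a unique best arm. To our knowledge, such a characterization was available only for rank one. For $\zeta\ge1$ we deduce that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{dT},d^{1+1/\zeta}\})$. We also determine the sharp dependence of the long-horizon worst-case regret on a growing rank $r$, which is $r^{1/4}$ at a given smallest singular value. With subsampling, the algorithm attains the optimal Bayesian rate $\tilde\Theta(\min\{d,T^{r/(r+1)}\})$ under uniform latent factors.

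## 1. Introduction

Many online experiments search over pairs, such as an audience and a campaign. With $d$ options on each side, testing every pair once already takes $d^2$ periods. Bayati, Cao and Chen (2022), henceforth BCC, showed that a low-rank reward matrix shortens this burn-in. Their Low-Rank Bandit (LRB) samples uniformly until every entry is known to accuracy $h$. It then runs UCB on the surviving arms, of which there are at most $g(h)$, the number of arms within $h$ of the best.

Both stages can be wasteful. The first pays $\tilde O(d/h^2)$ because it keeps sampling rows and columns that are plainly poor. The second ignores the low-rank structure among the survivors.

**Example 1.** A platform has $d$ audiences and $d$ campaigns. An unknown shortlist of $\sqrt d$ options on each side contains the best pair. The other pairs on the shortlist have gaps of order $1/\sqrt d$, and all remaining pairs have gaps of order one. For every $h$, the coefficient of $\log T$ in BCC's gap-dependent bound is at least of order $d^{3/2}$. Our results show that the right order is $d$.

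The general principle is that the experimenter pays once for each row and once for each column, in inverse proportion to its own gap. For fixed rank and signal strength, the problem costs as much as two ordinary $d$-armed bandits.

### 1.1. Our Contributions

**Algorithm.** We introduce Anchored Low-Rank Elimination (ALE). To refine a candidate set that meets $N$ rows and columns to accuracy $\varepsilon$, it takes $\tilde O(N/\varepsilon^2)$ samples inside the set and only $\tilde O(N/\varepsilon)$ outside it. It needs the horizon and a lower bound $s$ on the normalized smallest nonzero singular value. It does not need the rank, the gaps or $\zeta$.

**Theory.** Theorems 1 and 3 are the main result: an upper bound and a lower bound that match instance by instance. The table compares our results with the best earlier bounds we know. Here $\Delta$ is the smallest positive gap, and $r,s$ are fixed except in the last row of the right column.

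| Guarantee | Earlier bounds | This paper |
|---|---|---|
| Gap-dependent | $\tilde O(d/h^2+g(h)/\Delta)$ (BCC); $\tilde O(d/\Delta^2)$ (Stojanovic et al. 2023) | $\Theta(H\log T)$ (Theorems 1, 3) |
| Shrinkage rate $\zeta\ge1$ | $\tilde O(\min\{d^{1/3}T^{2/3},dT^{2/(\zeta+4)}\})$ (BCC) | $\tilde\Theta(\min\{T,\sqrt{dT},d^{1+1/\zeta}\})$ (Theorem 4) |
| Worst case | $\tilde O(d^{3/4}\sqrt T)$ (Jedra et al. 2024) | $\tilde\Theta(r^{1/4}\sqrt{dT/s})$ for long horizons (Theorem 5) |

**Ultra-short horizons.** With submatrix sampling, the regret depends on the average inverse gap of a row or column instead of the sum (Theorem 6). This gives the optimal rate, up to logarithms, for BCC's running example of uniform latent factors (Theorem 7).

### 1.2. Related Literature

For rank one, Katariya et al. (2017) proved upper and lower bounds in terms of row and column gaps, and Trinh et al. (2020) attained the exact asymptotic constant. These methods use the fact that all columns rank the rows in the same order, which fails at rank two. Kveton et al. (2017) allow higher rank, but they assume a "hott topics" structure and observe an $r\times r$ submatrix per period. General methods for structured bandits, such as Combes et al. (2017), are asymptotically optimal under regularity conditions. Their constant is the value of an optimization problem, and they do not control the burn-in.

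For general rank with one entry per period, the closest works are those in the table. Jun et al. (2019) and Lu et al. (2021) allow general arm features and give $\tilde O(d^{3/2}\sqrt T)$. Jang et al. (2024) adapt to the geometry of the arm set.

We use several existing ideas.

- Linearizing around estimated subspaces is due to Jun et al. (2019), and Jedra et al. (2024) treat the remainder as misspecification.
- Elimination with a small design, and its $\sqrt{\text{dimension}}$ amplification of misspecification, are analyzed by Lattimore et al. (2020). Our design is a volumetric spanner (Hazan and Karnin 2016).
- Reconstruction from anchor rows and columns goes back to Goreinov et al. (1997). Shah et al. (2020) use it in reinforcement learning.
- Combining balancing weights with an independently fitted model follows the logic of Athey et al. (2018) and Chernozhukov et al. (2018).
- Submatrix sampling is BCC's proposal. It builds on Berry et al. (1997) and Bayati et al. (2020), whose lower-bound argument we adapt in Theorem 7.

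The step that removes the amplification is a second, independent measurement of each surviving row and column, with a budget that grows with its degree in the design.

### 1.3. Organization of the Paper

Section 2 gives the model. Section 3 presents ALE, its regret and the lower bounds. Section 4 adds submatrix sampling, and Section 5 concludes. All proofs are in the appendices.

## 2. Model and Problem

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The trace inner product is $\langle\cdot,\cdot\rangle$, and $X_j$ is row $j$ of $X$. Constants $c,C>0$ are universal unless stated otherwise.

### 2.1. The Low-Rank Reward Matrix

The mean rewards form a $d_r\times d_c$ matrix $B$, with $d_r,d_c\ge2$.

**Assumption 1 (Boundedness and signal strength).** $B$ belongs to the class $\mathcal B(r,s)$ of nonzero matrices with $\|B\|_\infty\le1$, rank at most $r$, and all nonzero singular values at least $s\sqrt{d_rd_c}$.

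Since $\|B\|_F^2\le d_rd_c$, we may take $r\le s^{-2}$. A rank-$r$ matrix with incoherence $\mu$ and condition number $\kappa$ satisfies $\|B\|_\infty\le\kappa\mu r\,\sigma_{\min}/\sqrt{d_rd_c}$. In BCC's regime of constant $r,\mu,\kappa$, with rewards of order one, $s$ is therefore a constant. We need no separate incoherence assumption.

### 2.2. The Bandit Problem and Its Line Gaps

In period $t\le T$ the policy pulls an arm $(j_t,k_t)$ and observes $B_{j_tk_t}+\epsilon_t$. The noises are independent and satisfy $\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all $\lambda$. Our lower bounds use standard Gaussian noise. With $B_{\max}$ the largest entry, the regret is
$$R_T(B)=\mathbb E\sum_{t=1}^T(B_{\max}-B_{j_tk_t}).$$
The gap of arm $(j,k)$ is $B_{\max}-B_{jk}$. Let $\Delta$ be the smallest positive gap and $g(h)$ the number of arms with gap at most $h$.

**Definition 1 (Line complexity).** A *line* is a row or a column. Its gap $\Delta_v$ is the smallest gap of an arm in it. Fix an optimal arm, and let $\mathcal V$ be the set of lines that do not contain it. Define
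$$H(h)=\sum_{v\in\mathcal V}\frac1{\max\{\Delta_v,h\}},\qquad H=H(0).$$

The quantity $H$ is finite exactly when the optimal arm is unique. Throughout,
$$D=d_r+d_c,\qquad L=\log(DT),\qquad \chi=\frac{\sqrt r}{s}\ge r,\qquad \beta=\frac{(r^2+L)D}{s^2}.$$

## 3. Anchored Low-Rank Elimination Algorithm

### 3.1. Description of the Algorithm

The algorithm uses $c_1=80$ and sufficiently large universal constants $c_2,c_3$.

**Anchors.** Draw uniformly random sets $I$ of $\min\{d_r,\lceil c_1L/s^2\rceil\}$ rows and $J$ of $\min\{d_c,\lceil c_1L/s^2\rceil\}$ columns. Put $Z=B_{IJ}/\sqrt{|I||J|}$. To *measure $Z$ with budget $n$*, pull each arm of $I\times J$ exactly $\lceil n/(|I||J|)\rceil$ times and divide the sample means by $\sqrt{|I||J|}$.

First measure $Z$ with budget $c_2DL/s^2$, obtaining $\hat Z$. Let $\hat U,\hat V$ hold the singular vectors of $\hat Z$ whose singular values exceed $s/4$. From now on, the algorithm uses their number as $r$. Then measure $Z$ afresh with budget $c_2D(r+L)^2/(s^2L)$, obtaining $\hat Z'$, and set
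$$K=(\hat U^\top\hat Z'\hat V)^{-1}.$$
If this is undefined, play arbitrarily. Define the unknown matrices
$$P=B_{:,J}\hat V/\sqrt{|J|},\qquad Q=B_{I,:}^\top\hat U/\sqrt{|I|},\qquad G=\hat U^\top Z\hat V.$$

**Lemma 1.** With probability at least $1-e^{-3L}$, the algorithm finds the rank of $B$, this stage uses at most $C\beta$ pulls, and
$$B=PG^{-1}Q^\top,\qquad \|K\|\le\frac8s,\qquad \|K-G^{-1}\|\le\frac4s\sqrt{\frac{L}{D(r+L)}}.$$

**Probes.** To *probe row $j$ with budget $n$*, pull each arm $(j,k)$, $k\in J$, exactly $\lceil n/|J|\rceil$ times. Multiply the row of sample means by $\hat V/\sqrt{|J|}$. The result is an unbiased estimate of $P_j$. Probing column $k$ against $I$ estimates $Q_k$ in the same way. Every probe uses fresh pulls.

**Design.** Let $S$ be a set of arms that meets $N$ lines, called *active*. Restrict all matrices to the active lines. Given estimates $P',Q'$, the linear map $X\mapsto(XQ',P'^\top X)$ takes values in a space of dimension $rN$.

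Any finite set of vectors in $\mathbb R^p$ has a subset of at most $3p$ vectors that expresses every member with a coefficient vector of Euclidean norm at most one. Such a subset can be found in polynomial time (Bhaskara et al. 2023, Theorem 3.6). Apply this to the images of $e_je_k^\top$ for $(j,k)\in S$. We obtain a nonempty $\Omega\subseteq S$ with $|\Omega|\le3rN$ and, for each $a=(j,k)\in S$, a matrix $W^a$ supported on $\Omega$ such that
$$\|W^a\|_F\le1,\qquad R^aQ'=0,\qquad P'^\top R^a=0,\qquad\text{where }R^a=e_je_k^\top-W^a. \tag{3.1}$$
Let $\deg_v$ be the number of arms of $\Omega$ in line $v$.

**Execution.** Put $\varepsilon_0=2$. For $\ell\ge1$ put $\varepsilon_\ell=2^{1-\ell}s\sqrt r$ and $n_\ell=c_3\chi L/\varepsilon_\ell$.

> **Algorithm 1 (ALE).** Input: $T$, $s$, and a filtering resolution $h\in[0,2]$, by default $h=0$.
>
> Compute the anchors and let $S$ contain all arms. For phases $\ell=1,2,\dots$, until time runs out:
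>
> 1. Probe each of the $N$ active lines with budget $n_\ell$, obtaining $P',Q'$.
> 2. Compute $\Omega$ and the matrices $W^a,R^a$ of (3.1).
> 3. Pull each arm of $\Omega$ exactly $\lceil Nn_\ell/(\varepsilon_{\ell-1}|\Omega|)\rceil$ times. Let $\bar Y$ hold the sample means.
> 4. Probe each active line $v$ again, with budget $n_\ell(1+\deg_v/r)$, obtaining $P'',Q''$.
> 5. For $a\in S$, set $\hat B_a=\langle W^a,\bar Y\rangle+\langle R^a,P''KQ''^\top\rangle$.
> 6. Keep in $S$ only the arms with $\hat B_a\ge\max_{a'\in S}\hat B_{a'}-\varepsilon_\ell/2$.
> 7. If $|S|=1$ or $\varepsilon_\ell\le h$, run UCB on $S$ for all remaining periods.

The probes have accuracy only of order $\sqrt{\varepsilon_\ell}$. This suffices because (3.1) cancels every error term that is linear in the probe errors.

**Lemma 2.** Condition on any history up to the start of phase $\ell$ in which the conclusions of Lemma 1 hold. With probability at least $1-e^{-3L}$, we have $|\hat B_a-B_a|\le\varepsilon_\ell/4$ for all $a\in S$.

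### 3.2. Regret Analysis of ALE

**Theorem 1 (Gap-dependent Bound).** For every $B\in\mathcal B(r,s)$, every $T$ and every $h\in[0,2]$, ALE satisfies
$$R_T\le C\left[\beta+\chi LH(h)+\min\left\{hT,\ \frac{g(h)L}{\Delta},\ \sqrt{g(h)TL}\right\}\right].$$
In particular, $h=0$ gives $R_T\le C(\beta+\chi LH)$. For fixed $r$ and $s$, this is $O(H\log(DT))$.

The minimum is the second-stage cost in Theorems 1 and 2 of BCC. For fixed $r$ and $s$, their first-stage cost $d\log^3(d)\log(T)/h^2$ is replaced by $LH(h)$. This is at most $DL/h$, and it is much smaller when most lines are far from optimal.

With $h=0$, the algorithm also balances the scales without tuning.

**Theorem 2 (Horizon-adaptive Bound).** For every $B\in\mathcal B(r,s)$ and every $T$, ALE with $h=0$ satisfies
$$R_T\le C\left[\beta+\inf_{x>0}\{xT+\chi LH(x)\}\right]\le C\left[\beta+2\sqrt{\chi DTL}\right].$$

### 3.3. Optimality of the Bounds

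#### 3.3.1. Optimality on each instance.

**Theorem 3.** Let $\alpha\in(0,1)$. Consider policies, one for each horizon, with $R_T(B')=O(T^\alpha)$ for each $B'\in\mathcal B(r,s)$. Then every $B\in\mathcal B(r,s)$ with entries in $[0,1)$ and a unique optimal arm satisfies
$$\liminf_{T\to\infty}\frac{R_T(B)}{\log T}\ge(1-\alpha)H.$$

ALE with $h=0$ meets the hypothesis for every $\alpha>1/2$, and it has $\limsup_T R_T/\log T\le C\chi H$. The ratio between the two bounds does not depend on the dimensions or the gaps.

#### 3.3.2. The optimal rate under shrinkage.

BCC describe the near-optimal set by $g(h)\le d^2h^\zeta$. Because $g(h)\ge1$, we exempt the optimal arm, so that the condition can hold at all scales. Let $\mathcal B_\zeta$ consist of the $d\times d$ matrices in $\mathcal B(r,s)$ with $g(h)\le1+d^2h^\zeta$ for all $h\in(0,1]$.

**Theorem 4.** Fix $r$ and $s\le1/2$. Let $\zeta>0$ and $d\ge2^\zeta$. The minimax regret over $\mathcal B_\zeta$ lies between $c\Phi$ and $C_{r,s}\Phi L^2$, where
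$$\Phi=\begin{cases}\min\{T,\ \sqrt{dT},\ d^{1+1/\zeta}\},&\zeta\ge1,\\[2pt] \min\{T,\ \sqrt{dT},\ (d^2T^{1-\zeta})^{1/(2-\zeta)},\ d^{2/\zeta}\},&\zeta<1.\end{cases}$$
ALE with $h=0$ attains the upper bound without knowing $\zeta$.

**Example 2.** BCC fit $\zeta\approx3$ in their simulations. Their Theorem 3 then gives $\tilde O(\min\{d^{1/3}T^{2/3},dT^{2/7}\})$. The optimal rate for $T\ge d$ is $\tilde\Theta(\min\{\sqrt{dT},d^{4/3}\})$. Beyond $T=d^{5/3}$, the regret grows only polylogarithmically.

#### 3.3.3. The optimal dependence on the rank.

The factor $\chi$ in Theorem 2 cannot be reduced by more than logarithms.

**Theorem 5.** Let $d_r=d_c=d$, $r\ge2$, $s\sqrt r\le1/48$, $\chi\le d$ and $T\ge r^2\chi^3d\log^2d$. The minimax regret over $\mathcal B(r,s)$ lies between $c\sqrt{\chi dT}$ and $CL\sqrt{\chi dT}$.

In terms of $\sigma_{\min}=sd$, this rate is $r^{1/4}d\sqrt{T/\sigma_{\min}}$. It equals the parameter-counting rate $\sqrt{rdT}$ only at the strongest possible signal, $s\asymp r^{-1/2}$. At $\chi=d$ it reaches the unstructured rate $d\sqrt T$.

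## 4. ALE with Submatrix Sampling

When $T$ is small, even the burn-in $\beta$ is too expensive. In this section $d_r=d_c=d$.

### 4.1. Description of the Submatrix-Sampled Algorithm

Given an integer $1\le m\le\min\{d,T\}$, the algorithm ss-ALE draws a uniformly random square submatrix of side
$$m'=\min\{d,\lceil c_1(m+s^{-2})\log(2T/s)\rceil\}.$$
It runs ALE on that submatrix with signal parameter $s/2$ and $h=0$.

### 4.2. Regret Analysis of ss-ALE

Following BCC, the *subsampling cost* $\psi(m)$ is the expected difference between $B_{\max}$ and the largest entry of a uniformly random $m\times m$ submatrix.

**Theorem 6.** For every $B\in\mathcal B(r,s)$ and every $x>0$ with $x\ge2\psi(m)$, ss-ALE satisfies
$$R_T\le C_s\left[xT+\frac md\left(H(x)+\frac2x\right)\log^2(2T)\right].$$

The quantity $(H(x)+2/x)/d$ is twice the average of $1/\max\{\Delta_v,x\}$ over all lines. The bound therefore has no term that must grow with $d$.

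**Theorem 7.** Let $B=UV^\top/r$, where $U,V\in\mathbb R^{d\times r}$ have independent entries uniform on $[0,1]$. There are $c,C>0$, depending only on $r$, such that whenever $d\ge C\log(2T)$,
$$c\min\{d,T^{r/(r+1)}\}\le\inf_{\text{policies}}\mathbb E\,R_T(B)\le C\min\{d,T^{r/(r+1)}\}\log^2(2T).$$
The upper bound is attained by ALE with $h=0$ and $s=1/(24r)$ on a submatrix of side $\min\{d,\lceil2T^{r/(r+1)}\rceil\}$.

**Remark 1.** For $r=3$ the rate is $\tilde\Theta(\min\{d,T^{3/4}\})$. Example 6 in the arXiv version of BCC reports $\tilde O(d^{-1/4}T)$ for this model at short horizons. Our lower bound rules this out at, for instance, $T=\sqrt d$. The derivation there omits the factor $\eta^{\gamma_2}$ of the subsampling cost, which is large when the subsampling ratio $\eta$ is small.

## 5. Conclusion

At any fixed rank and signal strength, the regret of a two-sided bandit is governed by its row and column gaps. One algorithm attains this complexity. It also attains the minimax rates under shrinkage and the optimal long-horizon dependence on the rank.

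**Future Directions.** We do not claim that the burn-in $\beta$ is optimal in $r$ and $s$. On a given instance, a factor of order $\chi$ separates Theorems 1 and 3, and the latter assumes nonnegative means. Our analysis requires exact low rank and a known $s$. We have not tested ALE empirically.

## Appendix A. Proofs of the Element-wise Guarantees

In Appendices A and B, $r$ is the actual rank of $B$. This loses nothing, since the bounds increase with $r$. We let a stage interrupted at time $T$ run to completion.

Call a random vector or matrix $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle x,X\rangle}\le e^{v\|x\|_F^2/2}$ for all $x$. For every $u>0$, each of the following then holds with probability at least $1-2e^{-u}$:
$$|\langle x,X\rangle|\le\|x\|_F\sqrt{2vu},\tag{A.1}$$
$$\|X\|\le C\sqrt{v(p+q+u)}\qquad\text{if }X\in\mathbb R^{p\times q}.\tag{A.2}$$
The first is Chernoff's bound. The second follows by applying the first on $1/4$-nets of the two unit spheres.

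Since $\hat U,\hat V$ have orthonormal columns, the error of a measurement or probe with budget $n$ is $1/n$-sub-Gaussian given the past.

**Lemma 3.** Let $I,J$ be uniformly random sets of rows and columns, each either complete or of a fixed size at least $k$. With probability at least $1-2re^{-ks^2/8}$, the matrix $B_{IJ}$ has rank $r$ and $\sigma_r(B_{IJ})\ge(s/2)\sqrt{|I||J|}$.

*Proof.* Write the compact singular value decomposition $B=U\Sigma V^\top$. From $d_c\ge\|B_j\|^2\ge s^2d_rd_c\|U_j\|^2$, the matrices $d_rU_j^\top U_j$ have norm at most $s^{-2}$. Their average is the identity.

We use the matrix Chernoff bound for sampling without replacement (Tropp 2011, Theorem 2.2, with $\delta=1/2$). Suppose positive semidefinite $r\times r$ matrices have norm at most $M$ and average to the identity. Then a sum of $k$ randomly chosen ones has least eigenvalue above $k/2$, except with probability $re^{-k/(8M)}$.

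Hence $\sigma_r(U_I)^2\ge|I|/(2d_r)$ and $\sigma_r(V_J)^2\ge|J|/(2d_c)$ with the stated probability. Now use $B_{IJ}=U_I\Sigma V_J^\top$. ∎

**Proof of Lemma 1.** By Lemma 3, $Z$ has rank $r$ and $\sigma_r(Z)\ge s/2$, except with probability $2e^{-9L}$. By (A.2) with $u=10L$ and $c_2$ large, $\|\hat Z-Z\|\le s/8$.

Weyl's inequality gives $\sigma_r(\hat Z)\ge3s/8$ and $\sigma_{r+1}(\hat Z)\le s/8$. Thus the rank is found, and $\sigma_r(G)\ge s/4$.

Factor $B=XY^\top$ with $r$ columns in each factor. Put $G_1=\hat U^\top X_I/\sqrt{|I|}$ and $G_2=Y_J^\top\hat V/\sqrt{|J|}$. Then $G=G_1G_2$, so both factors are invertible. Since $P=XG_2$ and $Q^\top=G_1Y^\top$, we get $PG^{-1}Q^\top=B$.

The matrix $\hat U^\top(\hat Z'-Z)\hat V$ is $r\times r$ and uses fresh noise. By (A.2) with $u=10L$,
$$\|\hat U^\top\hat Z'\hat V-G\|\le\frac s8\sqrt{\frac L{D(r+L)}}\le\frac s8.$$
So $\|K\|\le8/s$, and the last bound follows from $K-G^{-1}=K(G-K^{-1})G^{-1}$.

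The number of pulls is at most the two budgets plus $2|I||J|$, which is at most $C\beta$. The failure probabilities sum to less than $e^{-3L}$. ∎

**Proof of Lemma 2.** Write $n=n_\ell$ and
$$P'=P+E',\quad Q'=Q+F',\quad P''=P+E'',\quad Q''=Q+F''.$$
Fix $a\in S$ and drop the superscript $a$. By (3.1), $R$ is orthogonal to every matrix of the form $P'X$ or $XQ'^\top$. Therefore
$$\langle R,B\rangle=\langle R,E'G^{-1}F'^\top\rangle,\qquad \langle R,P''KQ''^\top\rangle=\langle R,(E''-E')K(F''-F')^\top\rangle.$$
Since $B_a=\langle W,B\rangle+\langle R,B\rangle$, it follows that
$$\hat B_a-B_a=\underbrace{\langle W,\bar Y-B\rangle}_{\mathrm{I}}+\underbrace{\langle R,E''K(F''-F')^\top\rangle}_{\mathrm{II}}-\underbrace{\langle R,E'KF''^\top\rangle}_{\mathrm{III}}+\underbrace{\langle R,E'(K-G^{-1})F'^\top\rangle}_{\mathrm{IV}}.$$
Below, (A.1) is always used with $u=10L$, and $C$ does not depend on $c_3$.

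*A uniform bound.* The matrix $R$ depends on $E'$ and $F'$, so we need a bound valid for every possible support. Let $X$ be any of $E',F',E'',F''$. Its rows are independent and $1/n$-sub-Gaussian, conditionally on step 1 in the last two cases. Apply (A.2) with $u=10tL$ to each of the at most $D^t\le e^{tL}$ sets of $t$ rows. Except with total probability $16e^{-9L}$, all four matrices satisfy
$$\|X_A\|^2\le C(r+|A|L)/n\quad\text{for every nonempty set $A$ of rows.}\tag{A.3}$$

*Term I.* Each arm of $\Omega$ is pulled at least $n/(3r\varepsilon_{\ell-1})\ge c_3L/(6\varepsilon_\ell^2)$ times. The last step is an equality for $\ell=1$, and it uses $\chi\ge r$ for $\ell\ge2$. As $\|W\|_F\le1$, (A.1) gives $|\mathrm I|\le C\varepsilon_\ell/\sqrt{c_3}$.

*Terms II and III.* Condition on step 1 and on $F''$, with (A.3) holding for $F'$ and $F''$. The rows $E''_j$ are still independent, and row $j$ is $r/(n(r+\deg_j))$-sub-Gaussian. We have
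$$\mathrm{II}=\sum_jE''_jK\big(R_j(F''-F')\big)^\top.$$
The row $R_j$ has at most $\deg_j+1$ nonzero entries. So (A.3) gives
$$\|R_j(F''-F')\|^2\le C\|R_j\|^2(r+\deg_j)L/n.$$
Since $\|R\|_F\le2$, the term II is sub-Gaussian with parameter at most
$$C\|K\|^2\sum_j\frac r{n(r+\deg_j)}\cdot\frac{\|R_j\|^2(r+\deg_j)L}{n}\le\frac{CrL}{s^2n^2}.$$
By (A.1), $|\mathrm{II}|\le C\chi L/n$. The same computation over columns, conditioning on step 1 and using the randomness of $F''$, gives $|\mathrm{III}|\le C\chi L/n$.

*Term IV.* Put $\Gamma=K-G^{-1}$, which is fixed before the phase. Condition on $F'$ and apply (A.1) to $E'_j$. Together with (A.3) and Lemma 1, this gives, for all active $j,k$ simultaneously,
$$|E'_j\Gamma F_k'^\top|\le C\sqrt{\frac Ln}\,\|\Gamma\|\sqrt{\frac{r+L}n}\le\frac{CL}{sn\sqrt D}.$$
Also $\sum_{j,k}|R_{jk}|\le1+\sqrt{|\Omega|}\le3\sqrt{rD}$. Hence $|\mathrm{IV}|\le C\chi L/n$.

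Since $\chi L/n=\varepsilon_\ell/c_3$, the four terms sum to at most $\varepsilon_\ell/4$ for large $c_3$. Over all arms, (A.1) was used at most $D^2$ times. The failure probability is at most $2D^2e^{-10L}+16e^{-9L}\le e^{-3L}$. ∎

## Appendix B. Proofs of the Cumulative Regret Bounds

At most $T$ phases begin. The conclusions of Lemmas 1 and 2 therefore hold throughout, except with probability $(T+1)e^{-3L}\le1/T$. That event contributes at most $2$ to the regret, and we work on its complement.

By step 6 and induction, optimal arms are never removed, and all arms that survive phase $\ell$ have gap at most $\varepsilon_\ell$. Let $N_\ell$ be the number of active lines in phase $\ell$, and put
$$\nu(y)=|\{v\in\mathcal V:\Delta_v\le y\}|.$$

**Lemma 4.** Phase $\ell$ incurs regret at most $22N_\ell n_\ell$. If completed, it lasts at least $N_\ell n_\ell/\varepsilon_{\ell-1}$ periods. For any $x\ge0$, the phases $\ell\ge2$ with $\varepsilon_{\ell-1}>x$ incur total regret at most $C\chi LH(x)$.

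*Proof.* We have $n_\ell\ge c_3L/s^2\ge\max\{|I|,|J|,6r\}$ and $\sum_v\deg_v=2|\Omega|\le6rN_\ell$. Including rounding, steps 1 and 4 thus use at most $10N_\ell n_\ell$ pulls, each with gap at most $2$.

Step 3 uses between $N_\ell n_\ell/\varepsilon_{\ell-1}$ and $N_\ell n_\ell/\varepsilon_{\ell-1}+3rN_\ell$ pulls, each with gap at most $\varepsilon_{\ell-1}$. This proves the first two claims.

A phase begins only if $|S|\ge2$, so some active line belongs to $\mathcal V$. Hence $N_\ell\le2+\nu(\varepsilon_{\ell-1})\le3\nu(\varepsilon_{\ell-1})$. For $\ell\ge2$ we also have $n_\ell=2c_3\chi L/\varepsilon_{\ell-1}$. The total in the third claim is therefore at most
$$C\chi L\sum_{v\in\mathcal V}\ \sum_{\ell\ge2:\ \varepsilon_{\ell-1}\ge\max\{\Delta_v,x\}}\frac1{\varepsilon_{\ell-1}}\le2C\chi LH(x).\qquad∎$$

**Proof of Theorem 1.** The anchors and phase 1 cost at most $C\beta$. Every later phase has $\varepsilon_{\ell-1}>h$, so Lemma 4 bounds their total cost by $C\chi LH(h)$.

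If UCB starts with one arm, it has no regret. Otherwise it runs on at most $g=g(h)$ arms, including an optimal one, all with gaps at most $h$. Its regret is at most $hT$. By Theorems 7.1 and 7.2 of Lattimore and Szepesvári (2020), it is also at most
$$3gh+\min\{16gL/\Delta,\ 8\sqrt{gTL}\}.$$
Now $gh\le4g/\Delta$ and $\min\{hT,gh\}\le2\sqrt{gT}$, which gives the stated minimum. Finally, $H\ge(D-2)/2$, so $\beta=O(HL)$ for fixed $r$ and $s$. ∎

**Proof of Theorem 2.** Fix $x>0$. The anchors and phases 1 and 2 cost at most $C\beta$. Lemma 4 covers the later phases with $\varepsilon_{\ell-1}>x$.

Suppose a phase $\ell\ge3$ with $\varepsilon_{\ell-1}\le x$ begins. Then phase $\ell-1$ was completed, in $t_{\ell-1}$ periods say. The regret of phase $\ell$ is at most
$$22N_\ell n_\ell\le44N_{\ell-1}n_{\ell-1}\le44\,\varepsilon_{\ell-2}t_{\ell-1}\le88\,x\,t_{\ell-1}.$$
These terms sum to at most $88xT$. The second inequality of the theorem follows from $H(x)\le D/x$. ∎

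## Appendix C. Proofs for Section 3.3

### C.1. Proof of Theorem 3

We perturb one line at a time, as Katariya et al. (2017) do for rank one. Fix $0<\delta\le1-B_{\max}$ and $v\in\mathcal V$. By symmetry, let $v$ be a row.

Form $B^v$ by scaling this row up until its maximum is $B_{\max}+\delta\Delta_v$. If the row is zero, replace it by the multiple of the optimal row that has this maximum. In both cases the row space is unchanged and $(B^v)^\top B^v\succeq B^\top B$. Thus $B^v\in\mathcal B(r,s)$. By nonnegativity, no entry changes by more than $(1+\delta)\Delta_v$.

Let $T_v$ count the pulls in $v$. Under $B$, each pull in $v$ costs at least $\Delta_v$. Under $B^v$, each pull outside $v$ costs at least $\delta\Delta_v$. Apply the Bretagnolle–Huber inequality $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ to $A=\{T_v>T/2\}$. It gives
$$R_T(B)+R_T(B^v)\ge\frac{\delta\Delta_vT}4\exp\left(-\tfrac12(1+\delta)^2\Delta_v^2\,\mathbb E_BT_v\right).$$
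The left side is $O(T^\alpha)$, so
$$\liminf_{T\to\infty}\frac{\mathbb E_BT_v}{\log T}\ge\frac{2(1-\alpha)}{(1+\delta)^2\Delta_v^2}.$$
An arm's gap is at least the gap of each of its two lines. Hence $2R_T(B)\ge\sum_{v\in\mathcal V}\Delta_v\mathbb E_BT_v$. Let $\delta\to0$. ∎

### C.2. Proof of Theorem 4

Put
$$\phi(x)=\lfloor\min\{d,d^2x^\zeta\}\rfloor,\qquad \Phi_*=\sup_{0<x\le1}\min\{xT,\phi(x)/x\}.$$
We first check that $\Phi/2\le\Phi_*\le\Phi$.

For $\zeta\ge1$, we have $\phi(x)/x\le\min\{d/x,d^{1+1/\zeta}\}$, so $\Phi_*\le\Phi$. The choice $x=\min\{1,\max\{\sqrt{d/T},d^{-1/\zeta}\}\}$ gives equality.

For $\zeta<1$, $\phi$ vanishes below $d^{-2/\zeta}$. From there on, $\phi(x)/x$ lies between half and all of the decreasing function $\min\{d/x,d^2x^{\zeta-1}\}$. Intersecting this function with $xT$ on $[d^{-2/\zeta},1]$ gives the claim.

*Upper bound.* If $\Phi_*=T$, use $R_T\le2T$. Otherwise let $x=\Phi_*/T<1$. For $y\in(x,1]$ we have $yT>\Phi_*$, so $\phi(y)\le\Phi_*y$. In particular $d\le\Phi_*$.

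At most $\min\{d,g(y)-1\}$ rows of $\mathcal V$ have gap at most $y$, and likewise for columns. Thus $\nu(y)\le2\Phi_*y$ for all $y>x$. The $i$th smallest of the numbers $\max\{\Delta_v,x\}$ is therefore at least $i/(2\Phi_*)$. This gives $H(x)\le2\Phi_*(1+\log D)$, and Theorem 2 finishes the proof.

*Lower bound.* As $d\ge2^\zeta$, we have $\phi(1/2)=d$. Restricting the supremum to $x\le1/2$ therefore loses at most a factor of two. Fix such an $x$ with $\phi(x)\ge1$, and let $k=1+\min\{\phi(x),d-1\}\ge2$.

Let $u^0\in\mathbb R^d$ have its first $k$ coordinates equal to $1-x$ and the others equal to $1/2$. Let $w=(1,-1,\dots,-1)^\top$, and put
$$B^0=u^0w^\top,\qquad B^j=(u^0+xe_j)w^\top\quad(1\le j\le k).$$
Each $B^j$ has rank one and singular value at least $d/2$. For $j\ge1$, the count $g(h)-1$ is zero for $h<x$, at most $\phi(x)$ for $x\le h<1/2$, and $d-1$ for $1/2\le h\le1$. Hence $B^j\in\mathcal B_\zeta$.

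Let $T_j$ count pulls of row $j$ in the first $T'=\min\{T,\lfloor k/(4x^2)\rfloor\}$ periods. Pinsker's inequality gives
$$\mathbb E_jT_j\le\mathbb E_0T_j+\tfrac12T'x\sqrt{\mathbb E_0T_j}.$$
The average over $j$ is at most $T'/k+\frac12T'x\sqrt{T'/k}\le3T'/4$. So some $B^j$ has regret at least $xT'/4\ge\frac1{32}\min\{xT,\phi(x)/x\}$. ∎

### C.3. Proof of Theorem 5

The upper bound follows from Theorem 2, since $\beta\le4Lr\chi^2d\le4L\sqrt{\chi dT}$.

For the lower bound, we hide one superior arm in a constant block. Random nuisance factors prevent the policy from detecting its row or column by concentrating on a few latent coordinates.

**Step 1: the matrices.** Put $p=r-1$, $w=\lfloor d/(2p)\rfloor$, $n=d-pw$ and $\theta=8sp$. Since $d\ge\chi\ge48r$, we have $w\ge d/(4p)$ and $n\ge d/2\ge48$.

On each side, call $n$ lines *inner*, and split the remaining *outer* lines into $p$ groups of size $w$. Let $O$ be a $p\times p$ orthogonal matrix with $\|O\|_\infty\le\sqrt{2/p}$, such as the discrete cosine matrix. Given $z_j,z'_k\in\mathbb R^p$ for the inner rows and columns, define $B(z,z')$ by

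| | inner column $k$ | outer column in group $i'$ |
|---|---|---|
| inner row $j$ | $\frac12+\langle z_j,z_k'\rangle/\theta$ | $(z_j)_{i'}$ |
| outer row in group $i$ | $(Oz'_k)_i$ | $\theta O_{ii'}$ |

Apart from the constant $1/2$ on the inner block, these are inner products of row features $z_j$ or $\theta O^\top e_i$ with column features $z'_k/\theta$ or $e_{i'}$. So the rank is at most $r$.

The nonzero singular values of $B(0,0)$ are $n/2$ and $p$ copies of $\theta w$, all at least $2sd$. Also $\theta\|O\|_\infty\le1/4$. By Weyl's inequality, whenever
$$\|B(z,z')-B(0,0)\|_\infty\le s,\tag{C.1}$$
the matrix $B(z,z')$ lies in $\mathcal B(r,s)$. Its entries outside the inner block are then at most $1/4$.

**Step 2: the subspaces.** We use the random form of Kashin's theorem (Kashin 1977; Pisier 1989, Chapter 6). There is a universal $c_K\in(0,1/2]$ such that, with probability greater than $1/2$, all vectors $y$ in a uniformly random subspace of $\mathbb R^p$ of dimension at most $4p/5$ satisfy
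$$\|y\|_1\ge c_K\sqrt p\,\|y\|.\tag{C.2}$$

Take a uniformly random orthogonal decomposition $\mathbb R^p=A_1\oplus A_2\oplus A_3$ with $\dim A_1=\dim A_2=\lfloor p/3\rfloor$. For $p\ge3$, a union bound gives a realization for which (C.2) holds on both $A_1^\perp$ and $(OA_2)^\perp$. For $p\le2$, (C.2) holds everywhere. Fix such a decomposition and put $q=\dim A_3\ge r/6$.

**Step 3: the priors.** We will choose a small universal $\gamma$ and then a much smaller universal $\eta$. Set
$$x=\eta\sqrt{\chi d/T},\qquad b=\gamma\chi/x,\qquad b'=100T/n^2\le T/2,\qquad \tau^2=p/b.$$

Under the *null* prior, the $z_j$ and $z'_k$ are independent centered Gaussians on $A_1$ and $A_2$ respectively, with variance $\tau^2$ in each direction. The inner block is then constant.

Under the prior *planted at $(j,k)$*, we also add the same independent vector $\xi\in A_3$ to $z_j$ and $z'_k$. Its coordinates in a fixed orthonormal basis of $A_3$ are independent uniform signs times $\sqrt{\theta x/q}$. The only inner entry that changes is $(j,k)$, which becomes $1/2+x$.

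The assumption on $T$ gives $x\le\eta/(r\chi\log d)$. For small $\eta$, therefore,
$$x\le s,\qquad \|\xi\|^2=\theta x\le s^2/4,\qquad \tau^2\le\frac{\eta s^2}{\gamma\log d}.$$
Let $\mathcal N$ be the event that, before planting, all coordinates of all $z_j$ and $Oz'_k$ have absolute value at most $s/2$. There are at most $d^2$ such coordinates, so $\mathbb P(\mathcal N)\ge0.99$ for small $\eta$. On $\mathcal N$, the null and planted matrices satisfy (C.1).

**Step 4: a neglected pair.** Suppose a policy has regret at most $xT/4$ throughout $\mathcal B(r,s)$. On any null matrix in $\mathcal N$, it makes at most $xT$ pulls outside the inner block in expectation.

Let $\mathcal A_{jk}$ be the event that both of the following hold:

- at most $b$ of the pulls outside the inner block lie in row $j$ or column $k$;
- the arm $(j,k)$ is pulled at most $b'$ times.

By Markov's inequality, the null probability of $\mathcal A_{jk}^c$, averaged over inner pairs, is at most
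$$0.01+\frac{xT}{nb}+\frac T{n^2b'}\le0.02+\frac{2\eta^2}\gamma\le0.03.$$
Fix a pair whose probability is at most $0.03$. Stop the experiment just before either limit would be exceeded. The stopped transcript, including the policy's random seed, determines $\mathcal A_{jk}$. Let $\mathbb P_0$ be its null law.

**Step 5: outside pulls reveal little.** For any $\xi\in A_3$, let $\mathbb P_\xi$ be the law of the stopped transcript when $\xi$ is added to $z_j$ and $z'_k$, but the inner block is held at $1/2$.

The Gaussian integral over the nuisance vectors factors over lines. Completing the square for row $j$ and column $k$ gives
$$\frac{d\mathbb P_\xi}{d\mathbb P_0}=\exp\left(\langle u,\xi\rangle-\tfrac12\xi^\top\Psi\xi\right),$$
where $u\in A_3$ and $\Psi\succeq0$ are functions of the transcript.

Let the diagonal matrix $M$ count the pulls of row $j$ in each outer group, and put $M'=M+\tau^{-2}\mathrm{Id}$. The row's contribution to $\xi^\top\Psi\xi$ is
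$$\min_{z\in A_1}\left\{(z+\xi)^\top M(z+\xi)+\tau^{-2}\|z\|^2\right\}\le\min_{z\in A_1}(z+\xi)^\top M'(z+\xi)=\sup_{0\ne y\in A_1^\perp}\frac{\langle\xi,y\rangle^2}{y^\top M'^{-1}y}.$$
The inequality uses $z\perp\xi$, and the equality is duality for the distance to a subspace.

By Cauchy–Schwarz and (C.2),
$$y^\top M'^{-1}y\ge\frac{\|y\|_1^2}{\operatorname{tr}M'}\ge\frac{c_K^2p\,\|y\|^2}{\operatorname{tr}M+b}.$$
The column is treated in the same way, with $OA_2$ and $O\xi$. The two count matrices have total trace at most $b$. Hence $\Psi\preceq\Lambda\,\mathrm{Id}$ on $A_3$, where $\Lambda=3b/(c_K^2p)$.

Append to the transcript one observation of $(\Lambda\,\mathrm{Id}-\Psi)^{1/2}\xi$ with standard Gaussian noise on $A_3$. The likelihood ratio becomes $\exp(\langle u',\xi\rangle-\Lambda\|\xi\|^2/2)$ for a statistic $u'$. This has null mean one for every $\xi$, so $u'\sim N(0,\Lambda\,\mathrm{Id})$ under the null.

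Now mix over the random signs of $\xi$, and let $\xi'$ be an independent copy. The second moment of the mixed likelihood ratio is
$$\mathbb Ee^{\Lambda\langle\xi,\xi'\rangle}=\cosh(\Lambda\theta x/q)^q\le\exp\left(\frac{(\Lambda\theta x)^2}{2q}\right)\le\exp\left(\frac{1728\gamma^2}{c_K^4}\right),$$
because $\Lambda\theta x=24\gamma\sqrt r/c_K^2$. For small $\gamma$, the mixture is within total variation distance $0.01$ of $\mathbb P_0$.

**Step 6: conclusion.** Restore the mean $1/2+x$ at $(j,k)$. The divergence between the stopped laws before and after this change is at most $b'x^2/2\le200\eta^2$, since $\chi\le d\le2n$. By Pinsker's inequality, this adds at most $0.01$ in total variation for small $\eta$.

Under the planted prior, $\mathcal A_{jk}\cap\mathcal N$ thus has probability at least $0.94$. On this event the matrix lies in $\mathcal B(r,s)$, and at least $T/2$ pulls have gap at least $x$. Some matrix in the class therefore has regret at least $0.47xT$, contradicting Step 4. The minimax regret is at least $xT/4=(\eta/4)\sqrt{\chi dT}$. ∎

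## Appendix D. Proofs for Submatrix Sampling

**Proof of Theorem 6.** We may assume $x\le2$, since $R_T\le2T$. By Lemma 3 and $r\le s^{-2}$, the submatrix belongs to $\mathcal B(r,s/2)$ except with probability $1/T$.

By Markov's inequality, a random $m\times m$ submatrix contains an arm of gap at most $x$ with probability at least $1/2$. If $m'<d$, generate our row and column sets from $\lceil\log_2T\rceil$ independent such submatrices, completing the unions uniformly to size $m'$. By symmetry, the resulting sets are uniform. Our submatrix therefore contains an arm of gap at most $x$, except with probability $1/T$. If $m'=d$, it always does.

On these two events, restricting to the submatrix costs at most $xT$. A line's gap $\Delta_v'$ within the submatrix is at least $\Delta_v-x$, so
$$\max\{\Delta_v',x\}\ge\tfrac12\max\{\Delta_v,x\}.$$
Each line is sampled with probability $m'/d$. On the two events, the submatrix's line complexity at $x$ thus has expectation at most $2(m'/d)(H(x)+2/x)$.

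Apply Theorem 2, using $m'\le C_sm\log(2T)$ and $\log(2m'T)\le C_s\log(2T)$. The burn-in and the failure events are absorbed because $(H(x)+2/x)/d\ge1$. ∎

**Proof of Theorem 7.** Constants in this proof depend on $r$. Put $y_j=\max_i(1-U_{ji})$ and $y'_k=\max_i(1-V_{ki})$. Then $1-B_{jk}\le y_j+y_k'$ and $\mathbb P(y_j\le y)=y^r$ on $[0,1]$. For every $m\le d$,
$$\mathbb E\Big[1-\max_{j,k\le m}B_{jk}\Big]\le2\int_0^\infty e^{-my^r}dy\le2m^{-1/r}.\tag{D.1}$$

*Upper bound.* Use the first $m=\min\{d,\lceil2T^{r/(r+1)}\rceil\}$ rows and columns. The restriction costs nothing if $m=d$. Otherwise it costs at most $2T^{r/(r+1)}\le m$, by (D.1). From here on, all quantities refer to the submatrix.

We have $\mathbb E\,U_j^\top U_j\succeq\mathrm{Id}/12$. Hoeffding's inequality, applied entrywise, shows that $U^\top U/m$ and $V^\top V/m$ dominate $\mathrm{Id}/24$ except with probability $Ce^{-cm}$. Call this event $\mathcal G$. On it, the submatrix lies in $\mathcal B(r,s)$ with $s=1/(24r)$. Its complement costs $CTe^{-cm}=O(1)$, because $m\ge\sqrt T$ or $m=d\ge C\log(2T)$.

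Fix a row $j$. Condition on $V$ and the other rows, and let $t$ be the largest entry of those rows. Put $f(u)=\max_k\langle u,V_k\rangle/r$. If $\mathcal G$ holds, $j\in\mathcal V$ and $\Delta_j\le y$, then $t=B_{\max}\ge s$ and $t-y\le f(U_j)\le t$.

The function $f$ is positively homogeneous. Scaling by any positive factor below $1-y/t$ maps $\{u\in[0,1]^r:f(u)\le t\}$ into $\{u\in[0,1]^r:f(u)<t-y\}$. Comparing volumes, the conditional probability of $t-y\le f(U_j)\le t$ is at most $ry/t$. Hence
$$\mathbb P(\mathcal G,\ j\in\mathcal V,\ \Delta_j\le y)\le ry/s.$$
The same holds for columns, so
$$\mathbb E[H(1/T)\mathbf 1_{\mathcal G}]\le2m\int_{1/T}^\infty\min\{1,ry/s\}\,y^{-2}dy\le Cm\log(2T).$$
Theorem 2 with $x=1/T$ now bounds the expected regret by $Cm\log^2(2T)$.

*Lower bound.* Put $\delta_j=1-\|U_j\|_1/r$. Then $1-B_{jk}\ge\delta_j$ for all $k$, $\mathbb E\delta_j=1/2$, and $\mathbb P(\delta_j\le y)\le(ry)^r$.

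Fix $T'\le T$, and let $Y$ be the number of distinct rows pulled in the first $T'$ periods. List the rows in order of first pull, followed by the unused rows. Their factors remain independent and uniform, and the event $\{Y\ge i\}$ is independent of the $i$th factor. Therefore
$$\Sigma:=\mathbb E\sum_{t\le T'}(1-B_{j_tk_t})\ge\tfrac12\mathbb EY.$$

Let $k=\lceil T'^{\,r/(r+1)}\rceil$ and $y=(4k)^{-1/r}/r$. If $\mathbb P(Y>k)\ge1/4$, then $\Sigma\ge k/8$. Otherwise, a union bound shows that with probability at least $1/2$ we have $Y\le k$ and $\delta_j>y$ for every pulled row. Then $\Sigma\ge T'y/2$. In both cases $\Sigma\ge c_0T'^{\,r/(r+1)}$ for some $c_0=c_0(r)>0$.

Regret is nondecreasing in time, so (D.1) with $m=d$ gives
$$\mathbb E\,R_T(B)\ge c_0T'^{\,r/(r+1)}-2T'd^{-1/r}.$$
Choose $T'=\min\{T,\lfloor(c_0/4)^{r+1}d^{(r+1)/r}\rfloor\}$, which is at least one when the constant in $d\ge C\log(2T)$ is large. The second term is then at most half of the first. This yields $\mathbb E\,R_T(B)\ge c\min\{d,T^{r/(r+1)}\}$. ∎
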